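# How Different Can Market Segments Be? A Note on Direct Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuwahara (2026) proves that, outside one exceptional market, the surplus triangle of Bergemann, Brooks, and Morris (2015) can be achieved by segments that have distinct prices and distinct valuation distributions. This note asks how far apart those distributions can be. We consider markets with a large number $K$ of valuations, whose probabilities and spacings (measured from zero) are all of order $1/K$. For these markets we determine, up to constant factors, the least pairwise overlap between segments that is compatible with the whole triangle. It is $K^{-1/2}+\kappa$, where $\kappa$ is an explicit index of the flatness of the revenue curve near its maximum. We also show that, in any finite market with valuations in $(0,1]$ and probabilities at most $\varepsilon$, segments with no overlap come within $5\sqrt{\varepsilon}$ of every point of the triangle, and that this order is best possible.

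## 1. Introduction

Bergemann et al. (2015) show that the consumer–producer surplus pairs generated by market segmentation form a triangle. Kuwahara (2026) observes that their model identifies a segment with its valuation distribution, so that two segments can receive different deterministic prices only if their distributions differ. He proves that this requirement removes no point of the triangle unless every price is optimal in the aggregate market. The requirement is met by any difference, however small, and one case of his proof rests on a small perturbation. A monopolist who recognizes segments by their demand needs more than that. We therefore ask how large the difference can be made, and we measure it by the *overlap* of two segments, that is, one minus their total variation distance.

Our main result answers this question up to constant factors for markets with a large number $K$ of valuations whose probabilities and spacings are of order $1/K$ (Section 4). The least overlap that supports the entire triangle is of order $K^{-1/2}+\kappa$, where $\kappa$ is a weighted share of nearly optimal prices. Thus, when the revenue curve has a quadratic peak, distinct segments can be upgraded to almost disjoint ones with no loss of surplus pairs. However, no market in this class allows overlap of smaller order than $K^{-1/2}$, even if its revenue curve has a kink at the optimum. The lower bound uses a weighted form of the counting argument of Johnson (1962) and Corrádi (1969). The matching construction assigns consumers to segments by evaluating polynomials over a finite field, an idea taken from Reed and Solomon (1960) and Nisan and Wigderson (1994).

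We then turn to partitions, in which segments do not overlap at all (Section 5). Zeng (2023) gives conditions under which persuasion needs no randomization. The closest result to ours is due to Ali et al. (2024, Theorem 2 and Section 3.5). For a class of problems that includes monopoly pricing, they show that partitions approximate all achievable payoffs when every type has small probability. Their theorem states no rate. (The square-root rate in their paper concerns a different parameter, the number of intervals in a message.) For monopoly pricing, we show that the worst-case error has exact order $\sqrt\varepsilon$, where $\varepsilon$ is the largest probability of a valuation.

## 2. Model

The setting is that of Bergemann et al. (2015). A monopolist with zero cost faces a unit mass of consumers with unit demand. Their valuations lie in $V=\{v_1,\dots,v_K\}$, and we choose units so that $0<v_1<\dots<v_K=1$. Put $v_0\triangleq0$. A *market* is a probability vector on $V$. For any $y\in\mathbb R_+^K$, let $|y|$ be its total mass, let $y(W)$ be its mass on a set $W$ of indices, and define
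$$
D_k(y)\triangleq\sum_{j\ge k}y_j,\qquad R_k(y)\triangleq v_kD_k(y),\qquad \Pi(y)\triangleq\max_kR_k(y),\qquad w(y)\triangleq\sum_jv_jy_j .
$$
Price $v_k$ is *optimal* for $y$ if $R_k(y)=\Pi(y)$. The $k$th unit vector is written $\mathbf 1_k$.

The aggregate market $x^*$ has full support, and we write $\pi^*\triangleq\Pi(x^*)$ and $w^*\triangleq w(x^*)$. A *segmentation* $\sigma$ consists of finitely many distinct markets $x^i$ and weights $\sigma_i>0$ with $\sum_i\sigma_ix^i=x^*$. In each segment the monopolist charges an optimal price, possibly at random, and consumers buy when their valuation is at least the price. This determines consumer surplus $u$ and producer surplus $\pi$. A segmentation is *direct* if each segment has one deterministic price and no two segments have the same price. By Theorem 1 of Bergemann et al. (2015), the set of pairs achieved by general segmentations is
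$$
T\triangleq\{(u,\pi):u\ge0,\ \pi\ge\pi^*,\ u+\pi\le w^*\}.
$$

The *overlap* of two markets, and that of a segmentation, are
$$
\omega(x,x')\triangleq\sum_j\min\{x_j,x'_j\},\qquad \omega(\sigma)\triangleq\max_{i\ne i'}\omega(x^i,x^{i'}),
$$
with $\omega(\sigma)=0$ if there is only one segment. We call $\sigma$ a *partition* if $\omega(\sigma)=0$. An optimal price always belongs to the support of its segment, so a partition with deterministic prices is direct.

Finally, for $\Lambda\ge1$, the aggregate market is *$\Lambda$-diffuse* if
$$
\frac1{\Lambda K}\le x_k^*\le\frac\Lambda K\quad\text{and}\quad\frac1{\Lambda K}\le v_k-v_{k-1}\le\frac\Lambda K\qquad\text{for }k=1,\dots,K.
$$
The revenue curve of such a market may have several peaks, kinks, or flat stretches.

## 3. Theorem 2 of Kuwahara (2026)

Let $x^V$ be the unique market for which all prices in $V$ are optimal. Our starting point is the following result.

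**Theorem 1** (Kuwahara 2026, Theorem 2). *Direct segmentations achieve every point of $T$ if and only if $x^*\ne x^V$.*

To measure how far this can be strengthened, define
$$
\Omega(x^*)\triangleq\sup_{(u,\pi)\in T}\ \inf\{\omega(\sigma):\sigma\text{ is direct and achieves }(u,\pi)\},
$$
where the infimum of the empty set is taken to be $1$. Theorem 1 says that each infimum is below $1$ when $x^*\neq x^V$. The quantity $1-\Omega(x^*)$ is the best total variation distance between segments that can be guaranteed throughout $T$.

## 4. Overlap and the Surplus Triangle

Let $s_k\triangleq\pi^*-R_k(x^*)$ be the loss from charging the uniform price $v_k$. The *flatness* of the aggregate market is
$$
\kappa\triangleq\frac1K\sum_{k=1}^K\frac1{1+Ks_k}.
$$

**Theorem 2.** *For every $\Lambda\ge1$ there are positive constants $c$, $C$, and $K_0$ such that every $\Lambda$-diffuse market with $K\ge K_0$ satisfies*
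$$
c\,(K^{-1/2}+\kappa)\ \le\ \Omega(x^*)\ \le\ C\,(K^{-1/2}+\kappa).
$$
*Moreover, $\omega(\sigma)\ge c\,(K^{-1/2}+\kappa)$ for every segmentation $\sigma$, direct or not, that achieves $(0,\pi^*)$.*

The two terms have different sources. If $\pi=\pi^*$, a price that is nearly optimal in the aggregate is nearly optimal in most segments. These segments must all contain consumers just above that price, since otherwise raising it would be too profitable. This accounts for $\kappa$.

If in addition $u=0$, each segment sells only to its highest valuation, so the number of segments is of order $K$. Many of them must place substantial mass on a common range of valuations, and that range has too few points to keep them apart. This accounts for $K^{-1/2}$.

To illustrate, let $F$ be a distribution on $[0,1]$ with density between $1/\Lambda$ and $\Lambda$. Set $v_k=k/K$ and $x_k^*=F(v_k)-F(v_{k-1})$, and let $R(v)=v(1-F(v))$. The market is $\Lambda$-diffuse and $s_k=\max R-R(v_k)+O(1/K)$.

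Suppose that $\max R-R(v)$ lies between two positive multiples of $|v-v^*|^\gamma$ for some $v^*$ and $\gamma\ge1$. Comparison with an integral shows that $\kappa$ has order $K^{-1/\gamma}$ if $\gamma>1$, and order $(\ln K)/K$ if $\gamma=1$. Hence
$$
\Omega(x^*)=\Theta\big(K^{-1/\max\{2,\gamma\}}\big).
$$
A sharper peak reduces the necessary overlap only until $\gamma$ reaches $2$.

**Example 1:** Let $F$ be uniform, so that $\gamma=2$. Every point of $T$ is achieved exactly by a direct segmentation whose segments are at total variation distance $1-O(K^{-1/2})$ from one another. The exponent cannot be improved.

**Example 2:** Let the density be $1/2$ on $[0,2/3]$ and $2$ on $(2/3,1]$. Then $R'\ge1/3$ to the left of $2/3$ and $R'\le-2/3$ to the right, so $\gamma=1$. Although $\kappa$ has order only $(\ln K)/K$, overlap of order $K^{-1/2}$ is still necessary.

**Example 3:** Let $1-F(v)$ equal $1-v$ on $[0,1/2]$, $1/(4v)$ on $[1/2,3/4]$, and $4(1-v)/3$ on $[3/4,1]$. For large $K$ we have $x^*\neq x^V$, so Theorem 1 applies. However, $R$ is maximal throughout $[1/2,3/4]$, and hence $\Omega(x^*)$ stays bounded away from zero.

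## 5. Partitions

The lower bound does not depend on reaching $(0,\pi^*)$ exactly.

**Proposition 1.** *For every $\Lambda\ge1$ there are positive constants $c$ and $K_0$ with the following property. Let $x^*$ be $\Lambda$-diffuse with $K\ge K_0$, and let $1/K\le\delta\le cK^{-1/2}$. Every segmentation with $u\le\delta$ and $\pi\le\pi^*+\delta$ satisfies*
$$
\omega(\sigma)\ge\frac{c}{K\sqrt\delta}.
$$

Together with a construction, this gives the cost of forbidding overlap.

**Theorem 3.**

1. *Let $x^*$ be any aggregate market, and let $\varepsilon=\max_kx_k^*$. For every $(u,\pi)\in T$, some partition with deterministic prices achieves a pair $(u',\pi')$ with $|u'-u|\le5\sqrt\varepsilon$ and $|\pi'-\pi|\le5\sqrt\varepsilon$.*
2. *For every $\Lambda\ge1$ there are positive constants $c$ and $K_0$ such that, in every $\Lambda$-diffuse market with $K\ge K_0$, every segmentation with $\omega(\sigma)<cK^{-3/4}$ has $\max\{u,\pi-\pi^*\}>cK^{-1/2}$.*

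In a diffuse market $\varepsilon\le\Lambda/K$, so part 2 shows that the order in part 1 is optimal. It also shows that tolerating overlap below $cK^{-3/4}$ does not improve that order. We do not determine the best approximation error for overlaps between $K^{-3/4}$ and the threshold in Theorem 2. The appendix contains all proofs.

## Appendix A. Proofs

In Sections A.1–A.3, $x^*$ is $\Lambda$-diffuse and $K$ is sufficiently large in terms of $\Lambda$. The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and may change from line to line. Let $v_{k^*}$ be the lowest optimal price for $x^*$, and put $h_k\triangleq1+Ks_k$, so that $K\kappa=\sum_k1/h_k$.

### A.1 Proof of Proposition 1

We use four lemmas.

**Lemma 1.**

1. *$\pi^*\ge1/(4\Lambda^2)$.*
2. *$|h_j-h_k|\le\Lambda|j-k|$ for all $j,k$.*
3. *If $0\le y\le x^*$ and $m=D_k(y)$, then*
$$
\sum_{j\ge k}(v_j-v_k)y_j\ge\frac{m^2}{4\Lambda^2}-\frac{m}{2\Lambda K}.
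$$

*Proof.* For $k=\lceil K/2\rceil$, both $v_k$ and $D_k(x^*)$ are at least $1/(2\Lambda)$, which gives part 1. Part 2 follows from
$$
R_{k+1}(x^*)-R_k(x^*)=(v_{k+1}-v_k)D_{k+1}(x^*)-v_kx_k^*\in[-\Lambda/K,\Lambda/K].
$$
For part 3, put $\ell=\lfloor mK/(2\Lambda)\rfloor$. The indices $k,\dots,k+\ell-1$ carry mass at most $m/2$. Thus mass at least $m/2$ lies on indices $j$ with $v_j-v_k\ge\ell/(\Lambda K)\ge m/(2\Lambda^2)-1/(\Lambda K)$. ∎

Fix a segmentation that achieves $(u,\pi)$. Put $\rho_i\triangleq\Pi(x^i)$, and call $r_i\triangleq\sigma_i\rho_i$ the *revenue* of segment $i$. Then $\sum_ir_i=\pi\in[\pi^*,1]$.

**Lemma 2.** *$\sum_ir_i^2\le4\Lambda^2u+2\Lambda/K$.*

*Proof.* Charge the highest optimal price in each segment, which does not increase $u$. Let $m_i$ be the mass of consumers in $\sigma_ix^i$ who then buy. We have $r_i\le m_i$ and $\sum_im_i\le1$. Apply Lemma 1(3) to each $\sigma_ix^i$ and sum over $i$. ∎

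**Lemma 3.** *Let $W=\{k,\dots,k+L-1\}$, where $L\ge1$, $k+L\le K$, and*
$$
L\ge8\Lambda K\,(\pi-R_k(x^*))/\pi^*.
$$
*The segments with $x^i(W)\ge\pi^*L/(8\Lambda K)$ have total revenue at least $\pi^*/2$.*

*Proof.* Let $e_i=\rho_i-R_k(x^i)\ge0$, so that $\sum_i\sigma_ie_i=\pi-R_k(x^*)$. Since all valuations are at most $1$,
$$
x^i(W)\ge v_kx^i(W)=R_k(x^i)-\frac{v_k}{v_{k+L}}R_{k+L}(x^i)\ge\rho_i\Big(1-\frac{v_k}{v_{k+L}}\Big)-e_i\ge\frac{\rho_iL}{\Lambda K}-e_i .
$$
The segments with $\rho_i<\pi^*/4$ have total revenue at most $\pi^*/4$. Those with $e_i>\rho_iL/(2\Lambda K)$ have total revenue at most $(2\Lambda K/L)\sum_i\sigma_ie_i\le\pi^*/4$. Every other segment has $x^i(W)\ge\pi^*L/(8\Lambda K)$. ∎

**Lemma 4.** *Suppose that $3M$ markets each place mass at least $m>0$ on the same set of $M$ indices. Then two of them have overlap at least $m/\sqrt{2M}$.*

*Proof.* For each of these markets $x^i$, choose a probability vector $z^i$ on the given set with $mz^i\le x^i$. Let $\eta=\max_{i\neq i'}\omega(z^i,z^{i'})$. In each coordinate, at most one of the vectors exceeds $\eta$. We can therefore select $2M$ of them whose coordinates are all at most $\eta$.

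Any two selected vectors have inner product at most $\eta\,\omega(z^i,z^{i'})\le\eta^2$, and each has squared norm at most $1$. Their sum has mass $2M$ on $M$ coordinates, so the Cauchy–Schwarz inequality gives
$$
\frac{(2M)^2}{M}\le\Big\|\sum_{i\text{ selected}}z^i\Big\|_2^2\le2M+(2M)^2\eta^2 .
$$
Thus $\eta^2\ge1/(2M)$. The claim follows from $\omega(x^i,x^{i'})\ge m\,\omega(z^i,z^{i'})$. ∎

We now prove Proposition 1. Put $c_1=(\pi^*)^2/(24\Lambda^2)$ and $M=\lfloor c_1/(3\delta)\rfloor$. If the constant in $\delta\le cK^{-1/2}$ is small enough, then by Lemma 1(1),
$$
M\ge\frac{c_1}{6\delta}\ge\frac{8\Lambda K\delta}{\pi^*}.
$$
Also, $\delta\ge1/K$ and $D_{k^*}(x^*)\ge\pi^*$ imply $M<\pi^*K/\Lambda\le K-k^*+1$. Hence Lemma 3 applies with $k=k^*$ and $L=M$.

By Lemma 2, $\sum_ir_i^2\le6\Lambda^2\delta$. By the Cauchy–Schwarz inequality, the number of segments supplied by Lemma 3 is therefore at least
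$$
\frac{(\pi^*/2)^2}{6\Lambda^2\delta}=\frac{c_1}\delta\ge3M .
$$
Lemma 4 now yields
$$
\omega(\sigma)\ge\frac{\pi^*M}{8\Lambda K\sqrt{2M}}\ge\frac c{K\sqrt\delta}.\qquad∎
$$

### A.2 Proof of Theorem 2: Lower Bound

Let $\sigma$ achieve $(0,\pi^*)$. Proposition 1 with $\delta=1/K$ gives
$$
\omega(\sigma)\ge cK^{-1/2}.\tag{1}
$$
It remains to show that $\omega(\sigma)\ge c\kappa$. Put $L_k=\lceil8\Lambda h_k/\pi^*\rceil$. If $k+L_k\le K$, we call $\{k,\dots,k+L_k-1\}$ a *window*. Since $\pi=\pi^*$, Lemma 3 applies to every window.

**Lemma 5.** *There are $n$ pairwise disjoint windows, for some $n\geq 0$ with $K\kappa\le C(n+\ln K)$.*

*Proof.* Set $z_0=1$. While $z_\ell<K$, set
$$
z_{\ell+1}=\min\Big\{K,\ \min_{k\ge z_\ell}(k+L_k)\Big\}.
$$
The sequence increases strictly and ends at some $z_{n+1}=K$. For each $\ell<n$, the interval $[z_\ell,z_{\ell+1})$ contains a window.

Take consecutive terms $z<z'$ and an index $j$ with $z\le j<z'$. By construction, $z'-j\le L_j\le Ch_j$. By Lemma 1(2), it follows that
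$$
h_{z'}+z'-j\le C_1h_j
$$
for a constant $C_1>1$ depending only on $\Lambda$. Using this for each $j$, and then once more for $j=z$, we obtain
$$
\sum_{j=z}^{z'-1}\frac1{h_j}\le C_1\sum_{i=1}^{z'-z}\frac1{h_{z'}+i}\le C_1\ln\frac{h_{z'}+z'-z}{h_{z'}}\le C_1\ln\frac{C_1h_z}{h_{z'}} .
$$
When we sum over consecutive pairs, the ratios $h_z/h_{z'}$ telescope. Since $1\le h_k\le1+K$, this gives $K\kappa\le1+C_1\big((n+1)\ln C_1+\ln(1+K)\big)$. ∎

Consider a window $W$ of length $L$, and put $m=\pi^*L/(8\Lambda K)$. Let $G$ be the set of segments with $x^i(W)\ge m$. For $i\in G$, choose a probability vector $z^i$ on $W$ with $mz^i\le x^i$. Then $\min\{x_j^i,x_j^{i'}\}\ge mz_j^iz_j^{i'}$ for $i,i'\in G$. By the Cauchy–Schwarz inequality and Lemma 3,
$$
\sum_{i,i'}r_ir_{i'}\sum_{j\in W}\min\{x_j^i,x_j^{i'}\}\ge m\sum_{j\in W}\Big(\sum_{i\in G}r_iz_j^i\Big)^2\ge\frac mL\Big(\frac{\pi^*}2\Big)^2\ge\frac cK .
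$$
Summing over the $n$ disjoint windows and using Lemma 2 gives
$$
\frac{cn}K\le\sum_{i,i'}r_ir_{i'}\,\omega(x^i,x^{i'})\le\omega(\sigma)+\sum_ir_i^2\le\omega(\sigma)+\frac{2\Lambda}K .
$$
Thus $\kappa\le C\big(\omega(\sigma)+(\ln K)/K\big)$ by Lemma 5. By (1), the right side is at most $C\omega(\sigma)$. ∎

### A.3 Proof of Theorem 2: Upper Bound

We first construct two families of unnormalized segments, one for each corner of $T$ with $\pi=\pi^*$. We then reassign consumers within short blocks of valuations to reduce overlap. Finally, as in Bergemann et al. (2015) and Kuwahara (2026), we mix with perfect price discrimination.

For $\theta\in[0,1]$, let $\operatorname{top}(\theta)$ consist of the mass $\theta$ of consumers with the highest valuations. That is, $D_k(\operatorname{top}(\theta))=\min\{\theta,D_k(x^*)\}$ for all $k$.

**The first family.** This is a variant of a construction of Bergemann et al. (2015), in which a low valuation is pooled with a proportional share of higher ones. Note that $k^*\ge2$, because $v_1\le\Lambda/K<\pi^*$. For $\theta\in[D_{k^*}(x^*),1]$, let $a=x^*-\operatorname{top}(\theta)$ and
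$$
\mu_k=\frac{v_ka_k}{\pi^*-v_k\theta}\quad\text{if }a_k>0,\qquad\mu_k=0\quad\text{otherwise}.
$$
If $a_k>0$, then $\theta<D_k(x^*)$. In that case $k<k^*$ and the denominator exceeds $s_k>0$. Hence each $\mu_k$ is continuous in $\theta$.

**Lemma 6.** *There is a $\theta$ for which $\sum_k\mu_k=1$ and $\mu_k\le Ca_k$ for all $k$.*

*Proof.* For $\theta<1$, let $t$ be the largest index with $a_t>0$, and let $\Delta=\pi^*-v_t\theta$ be the smallest denominator. We claim that $\sum_k\mu_k\le1$ implies $\Delta\ge c$.

This is clear if $v_t\le\pi^*/2$. Otherwise, put $M=\lfloor\pi^*K/(4\Lambda)\rfloor<t$ and $g=K\Delta/\Lambda$. For $1\le i\le M$ we have $v_{t-i}\ge\pi^*/4$ and $a_{t-i}=x^*_{t-i}$, and the denominator of $\mu_{t-i}$ is at most $\Delta+\Lambda i/K$. Therefore
$$
1\ge\frac{\pi^*}{4\Lambda^2}\sum_{i=1}^M\frac1{g+i}\ge\frac{\pi^*}{4\Lambda^2}\ln\frac{M+1}{g+1}.
$$
Thus $g+1\ge cK$, which proves the claim for large $K$.

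At $\theta=D_{k^*}(x^*)$ we have $t=k^*-1$ and $\Delta\le\Lambda/K$, so $\sum_k\mu_k>1$ by the claim. At $\theta=1$ the sum is zero. It equals $1$ at some intermediate $\theta$, and there the claim gives $\mu_k\le a_k/\Delta\le Ca_k$. ∎

Fix this $\theta$, and let $t_A<k^*$ be the largest index with $a_{t_A}>0$. The family $\mathcal A$ consists of the vectors
$$
y^k=a_k\mathbf 1_k+\mu_k\operatorname{top}(\theta),\qquad k\le t_A.
$$
They sum to $x^*$, and $y^k$ has no mass below index $k$. Moreover,
$$
R_k(y^k)=\mu_k\pi^*,\qquad D_j(y^k)\le\mu_kD_j(x^*)\quad\text{for }j>k.\tag{2}
$$

**The second family.** Let $t_Z$ be the largest index with $\sum_{k\ge t_Z}v_kx^*_k\ge\pi^*$. Then $t_Z\ge k^*$. Let $b$ agree with $x^*$ above $t_Z$ and vanish below $t_Z$, with $b_{t_Z}\in(0,x^*_{t_Z}]$ chosen so that $w(b)=\pi^*$. Put $\theta'=\pi^*/v_{t_Z}$. Then $\pi^*\le|b|\le\theta'\le1$, and the vectors
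$$
P=\operatorname{top}(\theta')-b,\qquad Q=x^*-\operatorname{top}(\theta')
$$
are nonnegative and vanish above $t_Z$. For $k\ge t_Z$, now define
$$
\mu_k=\frac{v_kb_k}{\pi^*},\qquad\nu_k=\frac{(v_k-v_{t_Z})b_k}{\sum_{j\ge t_Z}(v_j-v_{t_Z})b_j}.
$$
By Lemma 1, both denominators are at least $c$, so $\mu_k,\nu_k\le Cb_k$. The family $\mathcal Z$ consists of the vectors
$$
y^k=b_k\mathbf 1_k+\nu_kP+\mu_kQ,\qquad k\ge t_Z.
$$
They sum to $x^*$, and $y^k$ has no mass above index $k$. Since $|P|=\sum_j(v_j-v_{t_Z})b_j/v_{t_Z}$, we have $b_k+\nu_k|P|=\mu_k\theta'$. Also, $D_j(Q)=\max\{0,D_j(x^*)-\theta'\}$. Hence
$$
D_j(y^k)\le\mu_k\max\{\theta',D_j(x^*)\}\quad\text{for }j\le t_Z.\tag{3}
$$

Because $t_A<t_Z$, the notation $y^k$ is unambiguous, and we assign price $v_k$ to $y^k$. In both families, $y_j^k\le Cy_k^kx_j^*$ for $j\ne k$. Since $y_k^k\le\min\{\Lambda/K,|y^k|\}$, this gives
$$
\frac{y_j^k}{x_j^*}\le\frac CK\quad\text{and}\quad\frac{y_j^k}{|y^k|}\le\frac CK\qquad\text{for }j\ne k.\tag{4}
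$$

**Regions and blocks.** Call three indices *special*: $t_A$, $t_Z$, and the largest index in the support of $Q$ (if $Q\ne0$). Removing them leaves at most four intervals of indices, which we call *regions*. We say that $\mathcal A$ *shares* the regions above $t_A$, and that $\mathcal Z$ shares those below $t_Z$.

On a region that its family shares, a segment equals a constant multiple of $x^*$. This multiple is its *share*, and it is at most $C/K$ by (4). On a region that its family does not share, $y_j^k=0$ for all $j\ne k$.

**Lemma 7.** *The regions can be divided into $n\le C(\sqrt K+K\kappa)$ intervals, called blocks, such that each block $B$ satisfies*
$$
|B|\le\sqrt K\quad\text{and}\quad v_{\max B}\,D_{\min B}(x^*)\le\pi^*.\tag{5}
$$

*Proof.* Go through each region from left to right. Give the block that starts at $k$ the length $\min\{1+\lfloor Ks_k/\Lambda\rfloor,\lfloor\sqrt K\rfloor\}$, shortening it if the region ends first. Then $v_{\max B}-v_k\le s_k$, which implies (5).

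At most $2\sqrt K+4$ blocks have length $\lfloor\sqrt K\rfloor$ or are shortened. Any other block $B$, starting at $k$, has $|B|\ge\max\{1,Ks_k/\Lambda\}$. By Lemma 1(2), each $j\in B$ then has $h_j\le1+2Ks_k\le3\Lambda|B|$. Such a block contributes at least $1/(3\Lambda)$ to $K\kappa$, so there are at most $3\Lambda K\kappa$ of them. ∎

A *rearrangement* of a block $B$ redistributes the consumers in $B$ within each family that shares its region. We require that the family still sum to $x^*$ and that each $y^k(B)$ be unchanged.

**Lemma 8.** *After any rearrangement of the blocks, $v_k$ is optimal for $y^k$ for every segment. The family $\mathcal A$ yields the surplus pair $(w^*-\pi^*,\pi^*)$, and $\mathcal Z$ yields $(0,\pi^*)$.*

*Proof.* Fix a segment $y^k$. For an index $j$, let $j^-=\min B$ if $j$ lies in a block $B$ shared by the family of $y^k$, and let $j^-=j$ otherwise. The new value of $D_j(y^k)$ is at most the old value of $D_{j^-}(y^k)$. By (5), $v_jD_{j^-}(x^*)\le\pi^*$.

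In $\mathcal A$, all rearranged blocks lie above $t_A\ge k$. Thus $y^k$ still has no mass below $k$, and price $v_k$ still earns $\mu_k\pi^*$. Lower prices earn less. For $j>k$ we have $j^->k$, so $R_j(y^k)\le\mu_k\pi^*$ by (2). Hence $v_k$ is optimal and every consumer buys.

In $\mathcal Z$, all rearranged blocks lie below $t_Z\le k$. Price $v_k$ earns at least $v_kb_k=\mu_k\pi^*$. For $j\le t_Z$, inequality (3) and $v_j\theta'\le\pi^*$ give $R_j(y^k)\le\mu_k\pi^*$. For $j>t_Z$, demand is $b_k$ if $j\le k$ and zero otherwise, so the same bound holds. Hence $v_k$ is optimal and leaves no consumer surplus.

In each family the $\mu_k$ sum to $1$, so producer surplus is $\pi^*$. ∎

**Choosing the rearrangements.** Two segments $y^k$ and $y^\ell$, from the same family or from different ones, *collide* in a block $B$ if both have positive mass at some index in $B\setminus\{k,\ell\}$. This is possible only if their families share the region of $B$.

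**Lemma 9.** *Fix a region and a prime $q$ with $K^{1/4}\le q\le2\sqrt K$. Each block of the region has rearrangements, indexed by $\tau\in\{1,\dots,q-1\}$, with the following property. For any two segments and any $L\ge1$, at most $C(1+q/L)$ values of $\tau$ make them collide in some block of the region of length at least $L$.*

*Proof.* Consider a family that shares the region. Add dummy segments with share zero until it has $q^4$ members, and number them $0,\dots,q^4-1$ in nonincreasing order of share. To the member with number $d_1+d_2q+d_3q^2+d_4q^3$, where $0\le d_i<q$, assign the polynomial
$$
f(\tau)=d_1\tau+d_2\tau^2+d_3\tau^3+d_4\tau^4+\chi\tau^5\pmod q .
$$
Here $\chi=0$ for $\mathcal A$ and $\chi=1$ for $\mathcal Z$. We regard the values of $f$ as integers in $\{0,\dots,q-1\}$. The polynomials of any two segments differ by a nonconstant polynomial of degree at most $5$.

Fix $\tau\ne0$. Divide $[0,1)$ into consecutive intervals, one for each member of the family, with lengths equal to the shares. Order them by $f(\tau)$, breaking ties arbitrarily. We claim that every point in the interval of a segment is within $C/q$ of $f(\tau)/q$.

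To see this, consider a run of $q$ consecutive numbers with the same $(d_2,d_3,d_4)$. Along the run, $f(\tau)$ takes each value exactly once. The total shares attached to two values of $f(\tau)$ therefore differ by at most the sum, over runs, of the first share minus the last. Because the shares are ordered, this sum is at most the largest share, which is at most $C/K$. Each value thus receives total share within $C/K$ of $1/q$. The cumulative error is at most $qC/K\le4C/q$, and the claim follows.

Given a block $B$, also divide $[0,1)$ into consecutive cells $J_j$, $j\in B$, of lengths $x_j^*/x^*(B)$. Use the same cells for both families. A segment with interval $I$ receives the mass $x^*(B)\cdot\operatorname{length}(I\cap J_j)$ of valuation $v_j$. This defines the rearrangement with index $\tau$.

If two segments with polynomials $f$ and $f'$ collide in $B$, their intervals meet a common cell. When $|B|\ge L$, each cell has length at most $\Lambda^2/L$, so
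$$
|f(\tau)-f'(\tau)|\le C(1+q/L).
$$
The polynomial $f-f'$ takes each residue modulo $q$ at most five times. Hence this inequality holds for at most $C(1+q/L)$ values of $\tau$. ∎

**Lemma 10.** *The blocks can be rearranged so that, for any two segments, the blocks in which they collide have total length at most $C(n+\sqrt K)$.*

*Proof.* It suffices to treat each of the at most four regions separately. The primes used below exist by Bertrand's postulate.

First consider blocks of length at least $K^{1/4}$. For $i\ge0$, put $L_i=2^iK^{1/4}$, and let $n_i$ be the number of blocks with length in $[L_i,2L_i)$. Only classes with $L_i\le\sqrt K$ occur. For class $i$, choose a prime $q\in[L_i,2L_i]$, and assign $\tau=1,\dots,q-1$ to its blocks cyclically. By Lemma 9, any two segments collide in at most $C(n_i/L_i+1)$ blocks of the class. These have total length at most $C(n_i+L_i)$. The sum over $i$ is at most $C(n+\sqrt K)$.

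For the blocks of length less than $K^{1/4}$, choose a prime $q\in[\sqrt K,2\sqrt K]$, and draw $\tau$ uniformly and independently for each block. Fix two segments. By Lemma 9, they collide in $B$ with probability at most $C/|B|$. Let
$$
X=K^{-1/4}\sum_B|B|\cdot\mathbb 1\{\text{they collide in }B\},
$$
where the sum is over these short blocks. Then $\mathbb EX\le CnK^{-1/4}$, and $X$ is a sum of independent variables with values in $[0,1]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^X\le e^{2\mathbb EX}$. Markov's inequality gives
$$
\Pr\big(X>2\mathbb EX+3\ln K\big)\le K^{-3}.
$$
There are fewer than $K^2$ pairs of segments. Hence, for some realization, every pair collides in short blocks of total length at most $Cn+3K^{1/4}\ln K\le C(n+\sqrt K)$. ∎

**Completing the proof.** Apply the rearrangements of Lemma 10, and let $x^k=y^k/|y^k|$. Rearrangements preserve block totals and do not affect special indices. By (4), therefore, $x^k(B\setminus\{k\})\le C|B|/K$ for each block $B$, and $x_j^k\le C/K$ for each special index $j\ne k$. Lemmas 7 and 10 then give, for $k\ne\ell$,
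$$
x_\ell^k\le CK^{-1/2},\qquad\sum_{j\ne k,\ell}\min\{x_j^k,x_j^\ell\}\le C(K^{-1/2}+\kappa).\tag{6}
$$

Write any point of $T$ as a convex combination
$$
(u,\pi)=\alpha_1(w^*-\pi^*,\pi^*)+\alpha_2(0,\pi^*)+\alpha_3(0,w^*).\tag{7}
$$
For each $k$, define
$$
\hat y^k=\alpha_3x_k^*\mathbf 1_k+\begin{cases}\alpha_1y^k&\text{if }k\le t_A,\\ \alpha_2y^k&\text{if }k\ge t_Z,\\ 0&\text{otherwise},\end{cases}
$$
and discard the zero vectors. The $\hat y^k$ sum to $x^*$. Price $v_k$ is optimal for $\hat y^k$ because it is optimal for each summand. By Lemma 8, these prices yield $(u,\pi)$.

Let $\hat x^k=\hat y^k/|\hat y^k|$. For $j\ne k$, we have $\hat x^k_j\le x^k_j$ if $y^k$ is defined, and $\hat x^k_j=0$ otherwise. Use the first bound in (6) at the coordinates $k$ and $\ell$, and the second at the remaining coordinates. This gives
$$
\omega(\hat x^k,\hat x^\ell)\le C(K^{-1/2}+\kappa)\qquad\text{for }k\ne\ell .
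$$
If the right side is less than $1$, the markets $\hat x^k$ are distinct, so they form a direct segmentation with the required overlap. Otherwise the upper bound follows from $\Omega(x^*)\le1$. ∎

### A.4 Proof of Theorem 3

Part 2 follows from Proposition 1 with $\delta=cK^{-1/2}$, where we may take $c\le1$. For part 1, the market $x^*$ is arbitrary. Write $y|_S$ for the restriction of $y$ to a set $S$ of indices.

**Lemma 11.** *If $0\le z\le y\le x^*$, there is a set $S\subset\operatorname{supp}z$ such that $0\le D_k(z)-D_k(y|_S)\le\varepsilon$ for all $k$.*

*Proof.* Proceed downward from $k=K$. Let $e\in[0,\varepsilon]$ be the difference accumulated above $k$, and include $k$ in $S$ exactly when $e+z_k>\varepsilon$. If $k$ is included, the new difference $e+z_k-y_k$ lies in $[0,e]$. If not, the new difference $e+z_k$ lies in $[0,\varepsilon]$. ∎

**Lemma 12.** *Let $y$ be a restriction of $x^*$ to a set of indices, and let $H$ be a positive integer. There are two partitions of $y$ with deterministic optimal prices, each with producer surplus in $[\Pi(y),\Pi(y)+2H\varepsilon]$. The first has total surplus at least $w(y)-|y|/H$. The second has consumer surplus at most $|y|/H$.*

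*Proof.* Divide $(0,1]$ into $H$ bands of width $1/H$. In both constructions we repeatedly split the current vector, still denoted $y$, into a segment $g$ and a remainder $y-g$ with disjoint supports. Each step exhausts one band and satisfies
$$
\Pi(g)+\Pi(y-g)\le\Pi(y)+2\varepsilon.\tag{8}
$$
There are at most $H$ steps, which gives the upper bound on producer surplus. The lower bound holds because a uniform price is always available.

*First partition.* Let $I$ be the lowest band that meets the support of $y$. Write $y=y'+y''$, where $y'$ is the part in $I$. If some price in $I$ is optimal for $y$, take $g=y$. Otherwise, define
$$
\psi(\mu)=\max_{v_k\in I}R_k(y'+\mu y'')-\mu\Pi(y),
$$
so that $\psi(1)<0$. If $\psi(0)\le\varepsilon$, take $\mu=0$. If not, take $\mu\in(0,1)$ with $\psi(\mu)=\varepsilon$. Apply Lemma 11 to $\mu y''\le y''$, and put $g=y'+y''|_S$.

The segment $g$ has an optimal price in $I$. This is immediate when $\mu=0$, since then $g=y'$. When $\mu>0$, the best price in $I$ earns at least $\mu\Pi(y)$, prices above $I$ earn at most $\mu\Pi(y)$, and prices below $I$ are not optimal. In both cases,
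$$
\Pi(g)\le\mu\Pi(y)+\varepsilon,\qquad\Pi(y-g)\le(1-\mu)\Pi(y)+\varepsilon,
$$
which gives (8).

Charge an optimal price $p\in I$ in $g$. Let $p_0\in I$ be the lowest valuation in $g$, and let $m$ be the mass that does not buy. Optimality gives $p(|g|-m)\ge p_0|g|$. The surplus lost in $g$ is thus at most $pm\le(p-p_0)|g|\le|g|/H$.

*Second partition.* Let $I$ be the highest band that meets the support of $y$, and again write $y=y'+y''$ with $y'$ the part in $I$. Put $\mu=\Pi(y')/\Pi(y)\in(0,1]$, and define $z$ by
$$
D_k(z)=\max\{0,\ \mu D_k(y)-|y'|\}.
$$
Then $z$ vanishes in and above $I$, and $0\le z\le y''$. Apply Lemma 11 to $z\le y''$, and put $g=y'+y''|_S$. For $v_k$ below $I$,
$$
R_k(g)\le\max\{v_k|y'|,\ \mu R_k(y)\}\le\Pi(y'),\qquad D_k(y-g)\le(1-\mu)D_k(y)+\varepsilon .
$$
Hence $\Pi(g)=\Pi(y')=\mu\Pi(y)$, this revenue is attained by a price in $I$, and (8) holds. Since $g$ has no mass above $I$, that price leaves consumer surplus at most $|g|/H$. ∎

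Now write $(u,\pi)$ as in (7). Apply Lemma 11 to $\alpha_1x^*\le x^*$ to obtain a restriction $y^1$. If $\alpha_1<1$, apply it to $\frac{\alpha_2}{1-\alpha_1}(x^*-y^1)\le x^*-y^1$ to obtain $y^2$, and otherwise put $y^2=0$. Let $y^3=x^*-y^1-y^2$. These three vectors have disjoint supports, and
$$
|D_k(y^i)-\alpha_iD_k(x^*)|\le2\varepsilon\qquad\text{for all }i,k.
$$
Since $w(y)=\sum_k(v_k-v_{k-1})D_k(y)$, it follows that $|\Pi(y^i)-\alpha_i\pi^*|\le2\varepsilon$ and $|w(y^i)-\alpha_iw^*|\le2\varepsilon$.

Take $H=\lceil\varepsilon^{-1/2}\rceil$. Use the first partition of Lemma 12 on $y^1$ and the second on $y^2$, and split $y^3$ into single valuations. The resulting partition of $x^*$ achieves a pair $(u',\pi')$ with
$$
|\pi'-\pi|\le4H\varepsilon+6\varepsilon,\qquad|u'-u|\le2H\varepsilon+4\varepsilon+1/H .
$$
In the second construction, the inequalities above give (8) with $\varepsilon$ in place of $2\varepsilon$, so the first bound improves to $3H\varepsilon+6\varepsilon$. Both errors are therefore at most $3\sqrt\varepsilon+9\varepsilon$, which is at most $5\sqrt\varepsilon$ when $\varepsilon\le1/25$. For larger $\varepsilon$ the claim is immediate, because all surpluses lie in $[0,1]$. ∎
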